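\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Dn}{\Delta^{(n)}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inter}{int}

\title{The Shape of the Long-Only Core for Symmetric Generating Functions in Stochastic Portfolio Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric concave generating function with a zero boundary inside the unit simplex produces a bankruptcy-proof portfolio that is long-only near the barycenter and sells short near that boundary. Xu and Cui described this phase transition qualitatively. We determine exactly which sets occur as the long-only core, for symmetric $C^1$ concave functions vanishing on the boundary of a convex domain whose closure lies in the open simplex.

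The answer is given by \emph{capping}, which lowers all capitalizations above a given level to that level. The regions on which all portfolio weights are positive are precisely the nonempty, symmetric, relatively compact open sets that are stable under capping. For strictly concave functions, the regions free of short selling are characterized by a strict form of stability. Each is realized by a smooth function for which, on a prescribed compact set, an explicit rule gives the sign of every position.

For $n\ge3$ stocks it follows that a core can have a boundary of full Hausdorff dimension and be star-shaped about no point. We also find the cost of a thin core. If the core contains a fixed market state with distinct weights and stays within distance $\eta$ of its caps and their permutations, then the greatest possible position in the largest stock at that state has exact order $\eta^{n-2}$.
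\end{abstract}

\section{Introduction}

\subsection{Background}
Consider a market with $n\ge2$ stocks. Market weights lie in the open unit simplex $\Dn$, with barycenter $\bar e$, and long-short portfolios lie in the hyperplane $H=\{y\in\mathbb R^n:\sum_iy_i=1\}$. A positive concave $C^1$ function $\Phi$ on an open convex set $D\subset\Dn$ generates, in the sense of Fernholz \cite{Fernholz}, the portfolio
\begin{equation}\label{eq:fgp}
\pi_i(p)=p_i\bigl(1+\langle\nabla\log\Phi(p),e_i-p\rangle\bigr),\qquad i=1,\dots,n.
\end{equation}

\paragraph{Convention.}
Topological notions on $\Dn$ are relative to $H$. A capitalization vector $x\in(0,\infty)^n$ represents the point $x/\sum_ix_i$, and we write $x\in A$ when this point belongs to $A\subset\Dn$. Generating functions are extended to such vectors by homogeneity of degree one. The extension is concave, and $\partial_i$ and $\nabla$ refer to it from now on. By Euler's identity, \eqref{eq:fgp} becomes
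\[
\pi_i(x)=x_i\,\partial_i\Phi(x)/\Phi(x).
\]
Strict concavity refers to $D$; equivalently, the extension is affine on no segment that is not contained in a ray from the origin. \emph{Symmetric} means invariant under permutations of the coordinates. We rank stocks in \emph{increasing} order, $x_{(1)}\le\dots\le x_{(n)}$, write $x^\uparrow=(x_{(1)},\dots,x_{(n)})$, and call $x$ \emph{sorted} if $x=x^\uparrow$. Finally, $\one=(1,\dots,1)$.

\medskip
When $D=\Dn$, the portfolio \eqref{eq:fgp} is long-only, and Pal and Wong \cite{PW16} showed that concave generation accounts for all long-only pseudo-arbitrages. These are the portfolio maps whose wealth relative to the market is uniformly bounded away from zero on all paths in the state space and tends to infinity on some path. Xu and Cui \cite{XC} extended the theory to smaller domains, where short selling is compatible with solvency. In particular, a concave function that is not affine and is bounded away from zero on a market state space generates a bankruptcy-proof pseudo-arbitrage there \cite[Theorem 1.2]{XC}.

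They also identified a \emph{geometric phase transition} \cite[Theorem 1.4]{XC}. For symmetric $\Phi$, all weights are positive near $\bar e$, while stock $i$ is sold short when the market, moving toward the vertex $e_i$, approaches a zero of $\Phi$ inside the simplex. The exact shape of the long-only region was left undetermined. In \cite{XC2} the same authors studied it for separable functions $B+\sum_i\psi(p_i)$. They showed that it need not be convex, gave a four-stock example in which it is not star-shaped about $\bar e$, and found a criterion for star-shapedness to hold for all shifts $B$. That paper is the closest earlier work known to us.

Here we ask for all the shapes that the long-only region can take. The answer shows how far the description of the core in \cite[Theorem 1.4]{XC} can be improved.

\subsection{Symmetry and Zero-Boundary Assumption}
\begin{assumption}[Domain]\label{ass}
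The set $D$ is nonempty, open, convex and symmetric, and $\overline D\subset\Dn$.
\end{assumption}
This assumption is in force unless stated otherwise. Let $\mathcal G(D)$ be the class of symmetric continuous concave functions on $\overline D$ that vanish on $\partial D$ and are positive and $C^1$ on $D$. Its members satisfy the hypotheses of \cite[Theorem 1.4]{XC}. The generating function of the shrunken equal-weighted portfolio of \cite{XC} is an example.

\begin{definition}[Cores]
The \emph{open core} and the \emph{closed core} of $\Phi$ are
\[
O_\Phi=\{p\in D:\pi_i(p)>0\text{ for all }i\},\qquad
C_\Phi=\{p\in D:\pi_i(p)\ge0\text{ for all }i\}.
\]
\end{definition}
Thus short selling takes place exactly on $D\setminus C_\Phi$.

\subsection{Geometric Motivation: Capping the Largest Stocks}
By \cite{XC2}, a market that moves straight toward $\bar e$ may leave the core. There is another route to $\bar e$. Lower the largest capitalization until it equals the second largest, then lower these two together, and continue. At each stage the moving stocks are interchangeable, and they are the first ones that a symmetric portfolio would sell short. Concavity therefore controls the relevant partial derivative along the whole route.

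\begin{definition}[Cap-Stability]
A \emph{cap} of $x$ is a vector
\[
x\wedge t=(\min(x_1,t),\dots,\min(x_n,t)),\qquad t\ge x_{(1)}.
\]
It is \emph{proper} if $t<x_{(n)}$. A subset of $\Dn$ is \emph{cap-stable} if it contains all caps of its points. It is \emph{strictly cap-stable} if its interior is nonempty and contains all proper caps of points of the set.
\end{definition}

The caps of one point form only a polygonal path, so this is a weak requirement. For sorted $a$ with $a_1=1$, we measure the distance to the caps of $a$ and their permutations by
\begin{equation}\label{eq:rho}
\rho_a(x)=\min_{s\ge1}\bigl\|x^\uparrow/x_{(1)}-a\wedge s\bigr\|_\infty .
\end{equation}
This is a continuous function on $\Dn$ with compact sublevel sets.

\subsection{Summary of the main results}
\begin{enumerate}
\item \textbf{Characterization of the Core.}
Apart from symmetry and elementary topological conditions, cap-stability is the only constraint.

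\begin{theorem}[Characterization of Open Cores]\label{thm:open}
Let $D$ satisfy Assumption \ref{ass}. A set $O$ equals $O_\Phi$ for some $\Phi\in\mathcal G(D)$ if and only if $O$ is nonempty, open, symmetric and cap-stable, and $\overline O\subset D$. In that case $\Phi$ can be chosen $C^\infty$ on $D$.
\end{theorem}

\item \textbf{Exact Phase Diagrams.}
With strict concavity the transition to short selling is sharp, and we can prescribe the sign of each position.

\begin{theorem}[Strictly Concave Phase Transitions]\label{thm:closed}
Let $D$ satisfy Assumption \ref{ass}. A set $C\subset D$ equals $C_\Phi$ for some strictly concave $\Phi\in\mathcal G(D)$ if and only if $C$ is compact, symmetric and strictly cap-stable. In that case $O_\Phi=\inter C$. Moreover, given any compact $K\subset D$, one can choose such a $\Phi$ to be $C^\infty$ on $D$ and to satisfy, for all $p\in K$ and all $i$,
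\begin{equation}\label{eq:sign}
\pi_i(p)\ \begin{cases}
>0&\text{if }p\wedge p_i\in\inter C,\\
=0&\text{if }p\wedge p_i\in\partial C,\\
<0&\text{if }p\wedge p_i\notin C.
\end{cases}
\end{equation}
\end{theorem}

By the result of \cite{XC} quoted above, these portfolios are pseudo-arbitrages on every market state space whose closure lies in $D$. Under \eqref{eq:sign}, the decision to short a stock depends only on the relative sizes of the stocks that are no larger than it.

\item \textbf{The Cost of a Thin Core.}
A core can be arbitrarily close to the caps of one of its points, but only if the largest stock receives a very small weight there.

\begin{theorem}[Sharp Cost of a Thin Core]\label{thm:thin}
Let $n\ge3$, let $D$ satisfy Assumption \ref{ass}, and let $a\in D$ satisfy $1=a_1<\dots<a_n$. Let $\gamma$ and $\Gamma$ be the smallest and largest of the gaps $a_{k+1}-a_k$. Suppose that $0<\eta\le\gamma/4$ and $\{\rho_a\le\eta\}\subset D$, and put
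\[
w(\eta)=\sup\bigl\{\pi_n(a):\ \Phi\in\mathcal G(D),\ a\in O_\Phi\subset\{\rho_a<\eta\}\bigr\}.
\]
Then
\[
\frac15\Bigl(\frac{\eta}{8\Gamma}\Bigr)^{n-2}\le w(\eta)\le a_n\Bigl(\frac{8\eta}{\gamma}\Bigr)^{n-2}.
\]
\end{theorem}

The second inequality is a lower bound on the width of the core in terms of one portfolio weight. The first shows that its exponent is optimal.

\item \textbf{Applications: Concentration Triggers and Irregular Cores.}
In Section \ref{sec:examples} we obtain portfolios that sell short exactly when a given concentration index exceeds a threshold. For each $n\ge3$ we also obtain a smooth strictly concave function whose closed core has a boundary of Hausdorff dimension $n-1$ and is star-shaped about no point.
\end{enumerate}

\section{Constraints on the Long-Only Core}\label{sec:necessary}

\subsection{Monotonicity under Capping}
Write $h_\Phi=\min_i\partial_i\Phi$. This function is homogeneous of degree zero, and $O_\Phi=\{h_\Phi>0\}$, $C_\Phi=\{h_\Phi\ge0\}$. The next proposition needs no boundary condition, so it applies to every function covered by \cite[Theorem 1.4]{XC}. Part (ii) is Schur's classical condition; its separable case is used in \cite[Lemma 2.5]{XC2}.

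\begin{prop}[Monotonicity under Capping]\label{prop:mono}
Let $D\subset\Dn$ be any nonempty symmetric open convex set, let $\Phi$ be symmetric, positive, concave and $C^1$ on $D$, and let $x\in D$.
\begin{enumerate}
\item[(i)] After normalization, every cap of $x$ is a convex combination of permutations of $x$. In particular, $D$ is cap-stable.
\item[(ii)] If $x_i=x_{(n)}$, then $h_\Phi(x)=\partial_i\Phi(x)$. Also, $h_\Phi(\one)=\Phi(\one)/n>0$.
\item[(iii)] The map $t\mapsto h_\Phi(x\wedge t)$ is nonincreasing on $[x_{(1)},x_{(n)}]$. It is strictly decreasing if $\Phi$ is strictly concave.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume that $x$ is sorted.

(i) The ratios $\min(x_i,t)/x_i$ are nonincreasing in $i$. Hence, for each $j$, the $j$ smallest coordinates carry at least as large a share of the total in $x\wedge t$ as in $x$. This says that the normalized cap is majorized by the normalized $x$. The vectors majorized by a given vector form the convex hull of its permutations \cite{MOA}.

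(ii) Monotonicity of the gradient, applied to $x$ and its image under the transposition of $i$ and $j$, gives $(x_i-x_j)(\partial_i\Phi(x)-\partial_j\Phi(x))\le0$. If $x_i=x_j$, the two derivatives agree by symmetry. The value at $\one$ follows from Euler's identity.

(iii) On a nondegenerate interval $[x_k,x_{k+1}]$, the path $x\wedge t$ is a segment not contained in a ray, and by (ii)
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Phi(x\wedge t)=(n-k)\,h_\Phi(x\wedge t).
\end{equation}
Concavity, or strict concavity, gives the assertion on this interval. Continuity of $h_\Phi$ joins the intervals.
\end{proof}

\subsection{Compactness and Topological Type}
\begin{prop}[Necessary Conditions]\label{prop:nec}
Let $\Phi\in\mathcal G(D)$. Then $C_\Phi$ is a symmetric compact subset of $D$, and $O_\Phi$ is nonempty, open, symmetric and cap-stable. If $\Phi$ is strictly concave, then $C_\Phi$ is strictly cap-stable and $O_\Phi=\inter C_\Phi$.
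\end{prop}

\begin{proof}
For $p\in C_\Phi$, concavity and Euler's identity give
\[
\Phi(\bar e)\le\langle\nabla\Phi(p),\bar e\rangle\le\frac{\Phi(p)}{n\,p_{(1)}}.
\]
Since $p_{(1)}$ is bounded away from zero on $D$, the function $\Phi$ is bounded away from zero on $C_\Phi$. This set is relatively closed in $D$, and $\Phi=0$ on $\partial D$, so it is compact. The assertions on stability and nonemptiness follow from Proposition \ref{prop:mono}. Finally, if $\Phi$ is strictly concave and $h_\Phi(x)=0$, then raising a largest coordinate of $x$ makes $h_\Phi$ negative. Hence $x\notin\inter C_\Phi$.
\end{proof}

We shall use the dual domain
\[
D^*=\{y\in H:\langle y,q\rangle>0\text{ for all }q\in\overline D\}.
\]
It is symmetric, open and convex. It contains $\overline{\Dn}$ because $\overline D\subset\Dn$, and it is bounded because $\bar e\in D$.

The next statement follows from standard convex duality. Compare the dual coordinates of \cite{PW18} and the simplicial structure of Pareto sets in \cite{HHIKT}. We record it for contrast with the examples of Section \ref{sec:examples}.

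\begin{prop}[Topological Type]\label{prop:top}
If $\Phi\in\mathcal G(D)$ is strictly concave, then $Y=\nabla\Phi/\sum_i\partial_i\Phi$ is a homeomorphism from $D$ onto $D^*$. In particular, $C_\Phi=Y^{-1}(\overline{\Dn})$ is homeomorphic to a closed ball.
\end{prop}

\begin{proof}
For $p\in D$ and $q\in\overline D$ we have $\langle\nabla\Phi(p),q\rangle\ge\Phi(q)$, with equality exactly when $q=p$. Taking $q=\bar e$ shows that $Y(p)$ is defined. The same inequality shows that $Y(p)\in D^*$ and that $p$ is the unique maximizer of $\Phi/\langle Y(p),\cdot\rangle$ on $\overline D$. Conversely, for $y\in D^*$ the ratio $\Phi/\langle y,\cdot\rangle$ has a maximizer $p\in D$, and the first-order condition gives $Y(p)=y$. A unique maximizer over a compact set depends continuously on $y$.
\end{proof}

\section{Constructing Portfolios with a Prescribed Core}\label{sec:construct}
We first build a polyhedral function whose positive derivatives are tied to a single capping path. We then smooth such functions, add countably many of them, and impose the zero boundary.

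Fix $R$ so that $W=\{x:x_{(n)}\le Rx_{(1)}\}$ contains $\overline D$ in its interior. A \emph{block} is a positive, symmetric, concave, homogeneous function on $W$ that is piecewise linear with finitely many pieces. For $P,N\subset\Dn$, a block $F$ has \emph{type} $(P,N)$ if, for almost every $x\in W$ and every $i$,
\begin{equation}\label{eq:type}
\partial_iF(x)>0\ \Rightarrow\ x\wedge x_i\in P,\qquad
\partial_iF(x)<0\ \Rightarrow\ x\wedge x_i\in N.
\end{equation}

\subsection{A Polyhedral Building Block}
Let $2\le k\le n$, let $1=a_1\le\dots\le a_k=\dots=a_n$, and let $0<\eps\le1/4$. Put
\[
c_j=\frac{\eps^{j-2}}{8a_n},\qquad u_j(x)=x_{(j)}-a_jx_{(1)}.
\]
Starting from $m_1=\ell_1=x_{(1)}$, define
\begin{equation}\label{eq:block}
m_j=m_{j-1}+c_ju_j,\quad \ell_j=m_{j-1}+2c_ju_j\quad(2\le j\le k),\qquad
F=\min_{1\le j\le k}\ell_j .
\end{equation}
The separated scales $c_j$ allow the ranks to be treated one after another. Such scales are familiar from the passage from Brenier's map to Knothe's triangular map in \cite{CGS}.

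\begin{lemma}[Long-Only Block]\label{lem:long}
Let $\Gamma=\max_i(a_{i+1}-a_i)$. The functions $\ell_j$ and $m_j$ are concave and nondecreasing in each coordinate, and
\begin{equation}\label{eq:ridge}
\tfrac12x_{(1)}\le F\le m_j-c_j|u_j|,\qquad 2\le j\le k.
\end{equation}
Moreover, $F$ is a block of type $(\{\rho_a\le4\eps\Gamma\},\varnothing)$.
\end{lemma}

\begin{proof}
Since $2c_{r+1}\le c_r$, we have
\begin{equation}\label{eq:geom}
c_i+\dots+c_{j-1}+2c_j\le2c_i,\qquad 2\le i\le j.
\end{equation}
As a linear form in $x^\uparrow$, the function $\ell_j$ with $j\ge2$ has coefficients $b_1,c_2,\dots,c_{j-1},2c_j,0,\dots,0$, where $b_1\ge1-2c_2a_n=3/4$. These are nonnegative and nonincreasing. By the rearrangement inequality, $\ell_j(x)$ is the minimum of this linear form over all permutations of $x$. So $\ell_j$ is concave, nondecreasing and at least $x_{(1)}/2$. The same holds for $F$ and, by induction, for $m_j=(m_{j-1}+\ell_j)/2$. Since $\min(m_{j-1},\ell_j)=m_j-c_j|u_j|$, induction also gives \eqref{eq:ridge}.

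Suppose that $x_{(1)}=1$ and $F(x)=\ell_j(x)$. We claim that
\begin{equation}\label{eq:close}
\|x^\uparrow\wedge s-a\wedge s\|_\infty\le4\eps\Gamma,\qquad 1\le s\le x_{(j)}.
\end{equation}
This is trivial for $j=1$, so let $j\ge2$ and put $\omega=\max_{i<j}|u_i|$, where $u_1=0$. From $\ell_j=F\le m_{j-1}$ we get $u_j\le0$, and from $x_{(j)}\ge x_{(j-1)}$ we get $u_j\ge-\omega-\Gamma$. For $2\le i<j$, inequalities \eqref{eq:ridge} and \eqref{eq:geom} give
\[
c_i|u_i|\le m_i-\ell_j\le2c_{i+1}(\omega+\Gamma)=2\eps c_i(\omega+\Gamma).
\]
Thus $\omega\le2\eps(\omega+\Gamma)$, and so $\omega\le4\eps\Gamma$. This bounds the first $j-1$ coordinates in \eqref{eq:close}. The remaining coordinates of both vectors equal $s$, because $s\le x_{(j)}\le a_j$.

Outside a finite union of hyperplanes, the coordinates of $x$ are distinct and $F$ agrees near $x$ with one $\ell_j$. There $\partial_iF(x)\ge0$, and $\partial_iF(x)>0$ forces $x_i\le x_{(j)}$. Taking $s=x_i$ in \eqref{eq:close} gives the stated type.
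\end{proof}

\begin{remark}\label{rem:small}
If $a$ lies in a symmetric cap-stable open set $O$, then $\{\rho_a=0\}\subset O$. Hence $\{\rho_a\le4\eps\Gamma\}$ is a compact subset of $O$ for small $\eps$.
\end{remark}

\subsection{Smoothing and Summation}
Let $\mathcal F(P,N)$ be the class of symmetric concave functions that are positive and continuous on $\overline D$, are $C^\infty$ with each derivative bounded on $D$, and satisfy \eqref{eq:type} at \emph{every} point of $D$.

Let $\xi_1,\dots,\xi_n$ be independent random variables with a common smooth even density supported in $[-1,1]$. For a block $F$ and small $\delta>0$, put
\[
F^\delta(x)=\mathbb E\,F(X),\qquad X_i=x_i(1+\delta\xi_i).
\]
Then $F^\delta\to F$ uniformly on $\overline D$. If $F$ is linear near a point, then $F^\delta=F$ near that point for small $\delta$.

\begin{lemma}[Smoothing and Summation]\label{lem:smooth}
Let $P,N\subset\Dn$ be open.
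\begin{enumerate}
\item[(i)] If $F$ is a block of type $(P_0,N_0)$, where $P_0\subset P$ and $N_0\subset N$ are compact, then $F^\delta\in\mathcal F(P,N)$ for all small $\delta$.
\item[(ii)] If $F_1,F_2,\ldots\in\mathcal F(P,N)$, then $\sum_r\alpha_rF_r\in\mathcal F(P,N)$ for suitable $\alpha_r>0$, and the series can be differentiated term by term.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $\delta$, we have $X\in W$ for all $x$ in a neighborhood of $\overline D$. There $F^\delta$ is smooth, because the density of $X$ depends smoothly on $x$. Positivity, symmetry, homogeneity and concavity pass to the average. Since $F$ is Lipschitz and $X$ has a density,
\[
\partial_iF^\delta(x)=\mathbb E\bigl[(1+\delta\xi_i)\,\partial_iF(X)\bigr].
\]
If this is positive, then $X\wedge X_i\in P_0$ with positive probability. Each coordinate of $X\wedge X_i$ lies between $1-\delta$ and $1+\delta$ times the corresponding coordinate of $x\wedge x_i$. Hence $x\wedge x_i\in P$ once $\delta$ is below a bound depending only on $P_0$ and $P$. Negative derivatives are treated in the same way.

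(ii) Take $\alpha_r=2^{-r}/\|F_r\|_{C^r(D)}$. The series then converges uniformly with each of its derivatives. If a derivative of the sum has a strict sign, then the corresponding derivative of some term has that sign. So \eqref{eq:type} is preserved.
\end{proof}

\subsection{Imposing the Zero-Boundary Condition}
\begin{lemma}[Zero Boundary]\label{lem:bdry}
Let $\Psi$ be symmetric, concave, positive and continuous on $\overline D$, and $C^\infty$ on $D$. Let $K\subset D$ be compact with $O_\Psi\subset K$. Then there is $\Phi\in\mathcal G(D)\cap C^\infty(D)$ such that $\Phi=\Psi$ near $K$ and $O_\Phi=O_\Psi$. If $C_\Psi\subset K$, then also $C_\Phi=C_\Psi$. If $\Psi$ is strictly concave, so is $\Phi$.
\end{lemma}

\begin{proof}
We use a power of the Koszul--Vinberg characteristic function \cite{Vinberg},
\[
B(p)=\Bigl(\int_{D^*}\langle y,p\rangle^{-n}\,dy\Bigr)^{-1/n},\qquad p\in D.
\]
If $p=(1-\alpha)q+\alpha\bar e$ with $q\in D$ and $0<\alpha<1$, then $\langle y,p\rangle\ge\alpha/n$ on $D^*$. Thus $B$ is positive and smooth, and it is clearly symmetric. It is strictly concave by the reverse Minkowski inequality for negative exponents, in which equality requires proportional functions. At $q\in\partial D$, a supporting hyperplane gives $y_0\in\overline{D^*}$ with $\langle y_0,q\rangle=0$. Then $\langle y,q\rangle\le|y-y_0|$, so the integral over the $(n-1)$-dimensional convex set $D^*$ diverges at $q$. By Fatou's lemma $B$ tends to zero at $\partial D$. Hence $B\in\mathcal G(D)$.

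By Proposition \ref{prop:nec} we may enlarge $K$ to contain $C_B$. Multiply $B$ by a constant so that $B>2\Psi$ on $K$. Let $Z$ have mean one and a smooth density supported in $[1/2,2]$, and put
\[
\theta(s,t)=\mathbb E\min(Zs,t),\qquad \Phi=\theta(\Psi,B).
\]
The function $\theta$ is continuous, concave, homogeneous and nondecreasing, and it is positive and smooth for $s,t>0$. Also $\theta(s,0)=0$, and $\theta(s,t)=s$ for $t\ge2s$. Therefore $\Phi\in\mathcal G(D)\cap C^\infty(D)$, and $\Phi=\Psi$ near $K$. Since $\theta$ increases strictly when both arguments do, strict concavity passes from $\Psi$ and $B$ to $\Phi$.

By Proposition \ref{prop:mono}(ii), $h_\Phi=\theta_sh_\Psi+\theta_th_B$, where $\theta_s,\theta_t\ge0$ are not both zero. Outside $K$ we have $h_B<0$ and $h_\Psi\le0$, and $h_\Psi<0$ if $C_\Psi\subset K$. The assertions about the cores follow.
\end{proof}

\subsubsection*{Proof of the Characterization of Open Cores}
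\begin{proof}[Proof of Theorem \ref{thm:open}]
(\emph{Necessity}) This is contained in Proposition \ref{prop:nec}.

(\emph{Sufficiency}) Let $x\in O$ be sorted with $x_1=1$. Choose $\eta>0$ with $a=x+\eta e_n\in O$, and form the block \eqref{eq:block} with $k=n$. Then
\[
F(x)=1-2c_n\eta<1=F(a).
\]
Choose first $\eps$ and then $\delta$ small. By Lemma \ref{lem:long}, Remark \ref{rem:small} and Lemma \ref{lem:smooth}(i), the function $F_x=F^\delta$ belongs to $\mathcal F(O,\varnothing)$, and it still satisfies $F_x(x)<F_x(a)$. By concavity $\partial_nF_x(x)>0$, so $x\in O_{F_x}$. Applying \eqref{eq:type} to a largest coordinate gives $O_{F_x}\subset O$ and $h_{F_x}\ge0$ on $D$.

The symmetric open sets $O_{F_x}$ cover $O$, so countably many of them do. Let $\Psi$ be the sum of the corresponding functions given by Lemma \ref{lem:smooth}(ii). By Proposition \ref{prop:mono}(ii), $h_\Psi$ is the corresponding sum of the functions $h_{F_x}$. Thus $O_\Psi=O$. Now apply Lemma \ref{lem:bdry} with $K=\overline O$.
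\end{proof}

\section{Prescribing the Short Positions}\label{sec:short}
Throughout this section $C\subset D$ is compact, symmetric and strictly cap-stable, and
\[
O=\inter C,\qquad N=\Dn\setminus C.
\]
Both $C$ and $O$ are cap-stable, and $\bar e\in O$. Our aim is to find a strictly concave member of $\mathcal F(O,N)$. Strict concavity will then turn the weak sign conditions \eqref{eq:type} into \eqref{eq:sign}.

\subsection{A Building Block with Short Positions}
\begin{lemma}[Short-Selling Block]\label{lem:short}
Let $q\in D$ be sorted with $q_1=1$, let $j\ge2$ and $t=q_j$, and suppose that $q\wedge t\notin C$. Then there are $\kappa>0$, compact sets $P_0\subset O$ and $N_0\subset N$, and a block $G$ of type $(P_0,N_0)$ such that
\begin{equation}\label{eq:Glocal}
G(x)=1-\kappa\sum_{l=1}^n(x_l-t)_+
\end{equation}
for all sorted $x$ near $q$ with $x_i=q_i$ for $i<j$.
\end{lemma}

\begin{proof}
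\emph{Step 1: The exit level.}
Let $b$ be the largest $s\in[1,t]$ with $q\wedge s\in C$. Then $1<b<t$ and $q\wedge b\notin O$, while $q\wedge s\in O$ for $1\le s<b$. Let $k$ be the first index with $q_k\ge b$, so that $2\le k\le j$. For $q_{k-1}<\beta\le b$, consider the compact set
\[
Z_\beta=\{z\text{ sorted}:\ z_i=q_i\text{ for }i<k,\ z_k\ge\beta,\ z_n=t\}.
\]
Every $z\in Z_b$ has the proper cap $z\wedge b=q\wedge b\notin O$. Hence $Z_b$ does not meet $C$. By compactness we can fix $\beta\in(q_{k-1},b)$ such that $Z_\beta$ does not meet $C$. Let $Z'\subset N$ be a symmetric compact neighborhood of $Z_\beta$, and put
\[
N_0=\{z\in W:\ z\wedge(tz_{(1)})\in Z'\}.
\]
This is a compact subset of $\Dn$, and $N_0\subset N$ because $C$ is cap-stable. Put $a=q\wedge\beta\in O$, and fix $r>0$ with $P_0:=\{\rho_a\le r\}\subset O$.

\emph{Step 2: The block.}
Form \eqref{eq:block} with these $a$ and $k$, and define
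\[
g=m_{k-1}-\eps^k\sum_{l=1}^n(x_l-tx_{(1)})_+,\qquad G=\min(F,g).
\]
Each $(x_l-tx_{(1)})_+$ is convex, so $g$ is concave. On $W$ we have $g\ge(\frac12-nR\eps^k)x_{(1)}$. Thus $G$ is a block for small $\eps$. For $x$ as in the statement, $u_i=0$ for $i<k$ and $u_k>0$. Hence $F=m_{k-1}=1$ there, and \eqref{eq:Glocal} holds with $\kappa=\eps^k$.

\emph{Step 3: The type.}
Let $x\in W$ with $x_{(1)}=1$. Outside a finite union of hyperplanes, the coordinates of $x$ are distinct and different from $t$, and $G$ is linear near $x$ and agrees there with $F$ or with $g$. In the first case Lemma \ref{lem:long} applies for small $\eps$. In the second case
\[
m_{k-1}-nR\eps^k\le g\le F.
\]
In the estimates below, the implied constants do not depend on $x$ or $\eps$. The inequality $F\le\ell_k$ gives $2c_ku_k\ge-nR\eps^k$. For $2\le i<k$, inequality \eqref{eq:ridge} gives
\[
c_i|u_i|\le m_i-m_{k-1}+nR\eps^k=\mathcal O(\eps^{i-1}),
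\]
since all the $u_l$ are bounded. Consequently
\begin{equation}\label{eq:pinned}
x_{(i)}=q_i+\mathcal O(\eps)\quad(i<k),\qquad x_{(k)}\ge\beta-\mathcal O(\eps).
\end{equation}

If $\partial_ig(x)>0$, then $x_i\le x_{(k-1)}$. By \eqref{eq:pinned}, $x^\uparrow\wedge x_i$ is within $\mathcal O(\eps)$ of $a\wedge x_i$. So $x\wedge x_i\in P_0$ for small $\eps$.

If $\partial_ig(x)<0$, then $x_i>t$. By \eqref{eq:pinned}, $x^\uparrow\wedge t$ is within $\mathcal O(\eps)$ of the point of $Z_\beta$ whose $l$th coordinate, for $l\ge k$, is $\max(\beta,\min(x_{(l)},t))$. So $x\wedge t\in Z'$ for small $\eps$. Since $(x\wedge x_i)\wedge t=x\wedge t$, we obtain $x\wedge x_i\in N_0$.
\end{proof}

\subsection{Strict Concavity}
\begin{prop}[Existence of a Strictly Concave Function]\label{prop:strict}
The class $\mathcal F(O,N)$ contains a strictly concave function.
\end{prop}

\begin{proof}
We first show that, for each nondegenerate segment in $D$, some member of the class is not affine on it. Passing to a subsegment and permuting coordinates, we may assume that all its points are sorted. Rescale them so that $x_1=1$. They still form a segment, and whether a homogeneous function is affine on it is unchanged. Let $v$ be its direction, and let $j\ge2$ be the first index with $v_j\ne0$.

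As $x$ runs over the segment, the first $j-1$ coordinates are fixed. Of any two of the points $x\wedge x_j$, one is therefore a proper cap of the other, and so at most one of them lies in $\partial C$. Choose a relative interior point $q$ of the segment with $q\wedge q_j\notin\partial C$.

If $q\wedge q_j\in O$, take the block \eqref{eq:block} with $a=q\wedge q_j$, $k=j$ and $\eps$ as in Remark \ref{rem:small}. For small $|s|$,
\[
F(q+sv)=1+2c_j\min(sv_j,0).
\]
If $q\wedge q_j\notin C$, take the block of Lemma \ref{lem:short}. For small $|s|$,
\[
G(q+sv)=1-\kappa\sum_l(q_l+sv_l-q_j)_+ .
\]
All summands are convex in $s$, and the $j$th has a corner at $s=0$. In either case the block is not affine on the segment. The same holds for its smoothing with small $\delta$, which belongs to $\mathcal F(O,N)$ by Lemma \ref{lem:smooth}(i).

It follows that the open sets
\[
\bigl\{(p,p')\in D\times D:\ 2F\bigl(\tfrac{p+p'}2\bigr)>F(p)+F(p')\bigr\},\qquad F\in\mathcal F(O,N),
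\]
cover all pairs with $p\ne p'$. Choose a countable subcover and apply Lemma \ref{lem:smooth}(ii). The resulting sum is strictly concave.
\end{proof}

\subsubsection*{Proof of the Characterization of Strictly Concave Phase Transitions}
\begin{proof}[Proof of Theorem \ref{thm:closed}]
(\emph{Necessity}) This part and the identity $O_\Phi=\inter C$ are contained in Proposition \ref{prop:nec}.

(\emph{Sufficiency}) Let $\Psi\in\mathcal F(O,N)$ be strictly concave, and let $x\in D$. If $x\wedge x_i\in\partial C$, then \eqref{eq:type} gives $\partial_i\Psi(x)=0$. If $x\wedge x_i\in O$, the same holds with $x$ replaced by $x+se_i$ for small $s>0$. Strict concavity and \eqref{eq:type} then give
\[
\partial_i\Psi(x)>\partial_i\Psi(x+se_i)\ge0.
\]
If $x\wedge x_i\in N$, we find in the same way that $\partial_i\Psi(x)<\partial_i\Psi(x-se_i)\le0$. Thus the portfolio of $\Psi$ satisfies \eqref{eq:sign} throughout $D$. Taking for $i$ the index of a largest coordinate shows that $C_\Psi=C$. Lemma \ref{lem:bdry}, applied with the compact set $K\cup C$, completes the proof.
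\end{proof}

\section{The Cost of a Thin Core}\label{sec:thin}
In the block \eqref{eq:block}, holdings decrease by a factor of order $\eps$ from one rank to the next. We now show that every thin core forces a comparable decay along the capping path.

\begin{proof}[Proof of Theorem \ref{thm:thin}]
(\emph{Upper bound}) Suppose that $a\in O_\Phi\subset\{\rho_a<\eta\}$, and put $f(t)=\Phi(a\wedge t)$. By Proposition \ref{prop:mono}, $h_\Phi(a\wedge t)$ is positive and nonincreasing on $[1,a_n]$. By \eqref{eq:deriv}, $f$ is therefore increasing and concave there. For $1\le k<n$, set
\[
d_k=a_{k+1}-a_k,\qquad t_k=a_k+d_k/2,\qquad A_k=f'(t_k).
\]
Fix $2\le k<n$, and let $x=a\wedge t_k$ and $y=\nabla\Phi(x)$. All coordinates of $y$ are positive, and $A_k=\sum_{i>k}y_i$. We compare $x$ with
\[
z=(a_1,\dots,a_{k-1},a_k+\eta,\dots,a_k+\eta).
\]
The $k$th coordinate shows that $\rho_a(z)\ge\eta$, and the choice $s=a_k$ in \eqref{eq:rho} gives equality. Hence $z\in D\setminus O_\Phi$, and $\partial_i\Phi(z)=h_\Phi(z)\le0$ for all $i\ge k$. The vector
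\[
x-z=(0,\dots,0,-\eta,\ d_k/2-\eta,\dots,d_k/2-\eta)
\]
has nonnegative coordinate sum, because $d_k/2-\eta\ge d_k/4\ge\eta$. Monotonicity of the gradient gives
\[
\langle y,x-z\rangle\le\langle\nabla\Phi(z),x-z\rangle\le0,
\]
and so
\begin{equation}\label{eq:step1}
A_k\le4\eta\,y_k/d_k .
\end{equation}
Next let $x'=a\wedge t_{k-1}$. The vector $x-x'$ is nonnegative, with $k$th coordinate $d_{k-1}/2$. Concavity of $\Phi$ and of $f$ gives
\[
\frac{d_{k-1}}2\,y_k\le\langle y,x-x'\rangle\le f(t_k)-f(t_{k-1})\le\frac{d_{k-1}+d_k}2\,A_{k-1}.
\]
Together with \eqref{eq:step1}, this yields
\[
A_k\le4\eta\Bigl(\frac1{d_k}+\frac1{d_{k-1}}\Bigr)A_{k-1}\le\frac{8\eta}\gamma A_{k-1}.
\]
Finally, $A_1\le(n-1)h_\Phi(\one)\le\Phi(\one)\le\Phi(a)$ and $\partial_n\Phi(a)\le A_{n-1}$. Therefore
\[
\pi_n(a)=a_n\,\partial_n\Phi(a)/\Phi(a)\le a_n(8\eta/\gamma)^{n-2}.
\]

(\emph{Lower bound}) Form the block \eqref{eq:block} for $a'=a+(\eta/4)e_n$, with $k=n$ and $\eps=\eta/(8\Gamma)$. Since $\eta\le\gamma/4$, the largest gap of $a'$ is at most $17\Gamma/16$, and $a_n'\le17a_n/16$. Also $\rho_a\le\rho_{a'}+\eta/4$. By Lemma \ref{lem:long}, $F$ has type $(\{\rho_a\le25\eta/32\},\varnothing)$. Hence $O_{F^\delta}\subset\{\rho_a<\eta\}$ for small $\delta$.

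At $a$ we have $\ell_n<1=\ell_j$ for all $j<n$, and the coordinates are distinct. Thus $F=\ell_n$ is linear near $a$, and $F^\delta=F$ near $a$ for small $\delta$. In particular $a\in O_{F^\delta}$, and
\[
\pi_n(a)=\frac{a_n}{F(a)}\cdot\frac{\eps^{n-2}}{4a_n'}\ge\frac4{17}\,\eps^{n-2}\ge\frac15\,\eps^{n-2}.
\]
Lemma \ref{lem:bdry} with $K=\{\rho_a\le\eta\}$ gives a member of $\mathcal G(D)$ with the same open core and the same portfolio at $a$.
\end{proof}

\begin{remark}
If the capitalizations $a_k$ are equally spaced and $a_n\le2$, then $\gamma=\Gamma$. In that case $w(\eta)^{1/(n-2)}$ is comparable to $\eta/\gamma$, with constants independent of $n$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Concentration Triggers}
\begin{coro}[Prescribed Trigger]
Let $I:\Dn\to\mathbb R$ be continuous and symmetric, and suppose that passing to a proper cap strictly decreases $I$. If $\tau>I(\bar e)$ and $\{I\le\tau\}\subset D$, then some smooth strictly concave $\Phi\in\mathcal G(D)$ generates a portfolio that sells short at $p\in D$ if and only if $I(p)>\tau$.
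\end{coro}

\begin{proof}
The set $\{I\le\tau\}$ is compact, symmetric and strictly cap-stable, so Theorem \ref{thm:closed} applies.
\end{proof}

A proper cap has a smaller ratio $x_{(n)}/x_{(1)}$, so it is not a permutation of the original point. By Proposition \ref{prop:mono}(i), every symmetric strictly convex index therefore qualifies. This includes the Herfindahl index $\sum_ip_i^2$ and the negative entropy. The largest market weight also qualifies, since its value $1/\sum_i\min(x_i/t,1)$ at $x\wedge t$ increases strictly on $[x_{(1)},x_{(n)}]$.

\subsection{Example 2: A Fractal Phase Boundary}
\begin{coro}[Irregular Cores]
Let $n\ge3$. There is a smooth strictly concave $\Phi\in\mathcal G(D)$ such that $\partial C_\Phi$ has Hausdorff dimension $n-1$ and $C_\Phi$ is star-shaped about none of its points.
\end{coro}

\begin{proof}
Normalize $x_{(1)}=1$, and choose $\beta>1$ with $\{x_{(n)}\le\beta^2\}\subset D$. Let $Q$ be a closed cube in the open set
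\[
\{(s_2,\dots,s_{n-1}):\ (1+\beta)/2<s_2<\dots<s_{n-1}<\beta\}.
\]
Let $\phi:\mathbb R^{n-2}\to[\beta,\beta^2]$ be continuous, equal to $\beta$ outside $Q$, and equal to $\beta^2$ somewhere. Define the symmetric compact set
\[
C=\{x:\ x_{(n)}\le\phi(x_{(2)},\dots,x_{(n-1)})\}.
\]
Every $x\in C$ has $x_{(n-1)}\le\beta$. A proper cap at a level $t\ge x_{(n-1)}$ lowers $x_{(n)}$ and leaves the arguments of $\phi$ unchanged. A cap at a level $t<x_{(n-1)}$ has largest coordinate below $\beta$. In both cases the defining inequality becomes strict. So $C$ is strictly cap-stable, and Theorem \ref{thm:closed} gives $\Phi$ with $C_\Phi=C$.

The boundary of $C$ contains a diffeomorphic image of the graph of $\phi|_Q$. Continuous functions of one variable can have graphs of Hausdorff dimension arbitrarily close to two \cite{BU}, and joining rescaled copies gives a graph of dimension two. On a subcube of $Q$, take $\phi$ to be such a function of $s_2$ alone. Its graph then has dimension $2+(n-3)=n-1$.

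Choose a sorted $x\in C$ with $x_n=\beta^2$. The second coordinate of $(x+\one)/2$ is below $(1+\beta)/2$, so the corresponding value of $\phi$ is $\beta$. Its last coordinate is $(1+\beta^2)/2>\beta$. Thus $(x+\one)/2\notin C$, and $C$ is not star-shaped about $\bar e$. The points about which $C$ is star-shaped form a symmetric convex set, which would contain $\bar e$ if it were nonempty.
\end{proof}

By Proposition \ref{prop:top}, this core is nevertheless homeomorphic to a closed ball.

\section{Conclusion}
For symmetric $C^1$ generating functions with a zero boundary inside the simplex, the possible open cores are completely described by stability under capping. For strictly concave functions, strict stability describes the possible regions free of short selling. No further restriction on these shapes can be obtained by assuming that the generating function is infinitely differentiable. Thin cores do, however, force small positions, with the sharp exponent $n-2$.

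Two questions are not settled here. Formula \eqref{eq:sign} gives one arrangement of short positions for each strictly cap-stable core, and we have not classified all such arrangements. Symmetry is also used throughout, since it identifies the largest stock as the first to be sold short. A characterization without symmetry would need a substitute for this ordering.

\begin{thebibliography}{99}
\bibitem{BU} A. S. Besicovitch and H. D. Ursell. Sets of fractional dimensions (V): On dimensional numbers of some continuous curves. \emph{J. London Math. Soc.}, 12:18--25, 1937.
\bibitem{CGS} G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41:2554--2576, 2010.
\bibitem{Fernholz} E. R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.
\bibitem{HHIKT} N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615, 2019.
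\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
\bibitem{PW16} S. Pal and T.-K. L. Wong. The geometry of relative arbitrage. \emph{Math. Financ. Econ.}, 10:263--293, 2016.
\bibitem{PW18} S. Pal and T.-K. L. Wong. Exponentially concave functions and a new information geometry. \emph{Ann. Probab.}, 46:1070--1113, 2018.
\bibitem{Vinberg} E. B. Vinberg. The theory of convex homogeneous cones. \emph{Trans. Moscow Math. Soc.}, 12:340--403, 1963.
\bibitem{XC} J. Xu and X. Cui. The geometry of admissible short selling in discrete-time stochastic portfolio theory. arXiv:2606.11191, 2026.
\bibitem{XC2} J. Xu and X. Cui. Preimage regions of symmetric separable maps on the simplex: Convexity and barycentric star-shapedness. arXiv:2607.03127, 2026.
\end{thebibliography}
\end{document}
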